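# A Short Proof of the Data Access Bounds for Private Top-$k$ Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit differentially private selection of $k$ out of $m$ items, when scores are read through sorted and random accesses. Wu, Ohrimenko and Wirth (2023) proved that their private threshold algorithm makes $O(\sqrt{mk})$ accesses in expectation. We prove this theorem by inserting one extra item and appealing to symmetry. The proof uses no concentration inequality and no integration, and it improves the explicit bound to $2\sqrt{k(m+1)}$. We also shorten the proofs of their three lower bounds, and give a simple variant of the algorithm with expected running time $O(\sqrt{mk})$.

## 1 Introduction

In private top-$k$ selection, $n$ clients vote on $m$ items. An algorithm must name $k$ items with nearly the largest vote counts, while revealing little about any one client. The task arises, for instance, in mining frequent patterns from sensitive records (Bhaskar et al., 2010).

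The standard solution perturbs every count and reports the $k$ largest results (Durfee & Rogers, 2019; Qiao et al., 2021). Wu et al. (2023) showed that most counts need never be read. They scan two lists in parallel, one ordered by count and one by noise. The scan ends no later than the first depth $T$ at which the two scanned prefixes share $k$ items. Their main theorem bounds its expected cost by $O(\sqrt{mk})$.

Their proof estimates the tail of $T$ at every depth. It transfers a Chernoff bound to sampling without replacement, extends the estimate to real depths, integrates it into a Gamma function, and applies Stirling's formula. This suggests a question:

> Can the depth $T$ be bounded directly, without estimating its tail?

It can, because $\mathbb E[T^2]/(m+1)^2$ is the probability of a simple event: a new item, inserted at random into both lists, lands within the first $T$ positions of each. When this happens, the new item is among the first $k$ items to appear in both lists. By symmetry, that has probability at most $k/(m+1)$.

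**Example 1.1.** For $k=1$, the lists $(a,b,c,d)$ and $(c,d,a,b)$ have $T=3$. Insert $\star$ within the first three positions of each, say as $(a,\star,b,c,d)$ and $(c,d,\star,a,b)$. The prefixes of length three now share only $\star$.

**Our Contributions.** For the upper bound:

- We prove the main theorem of Wu et al. (their Theorem 4.2) for the same algorithm, every histogram, every $k$ and every continuous noise distribution. Our bound is $2\sqrt{k(m+1)}\le 2\sqrt{mk}+1$, whereas their proof ends with $2\sqrt{mk}+\sqrt{2m}$. Section 4.1 contains the entire proof.
- We show that a variant runs in expected time $O(\sqrt{mk})$, compared with their $O(\sqrt{mk}\log\log m)$.

For the lower bounds:

- We derive all three of their bounds from two short lemmas: $\Omega(m)$ with either kind of access alone, and $\Omega(\sqrt{mk})$ with both. The form of the hard instances and the way privacy is used are theirs. Here we only shorten and unify the analysis.

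**Organization.** The model is fixed in Section 2, and the algorithm is recalled in Section 3. Upper and lower bounds follow in Sections 4 and 5. We compare with earlier arguments in Section 6 and conclude in Section 7.

## 2 Model Description

Let $n\ge1$ and $1\le k\le m$, and write $[m]=\{1,\dots,m\}$ for the set of items. The input is a histogram $h\in\{0,\dots,n\}^m$, where the *score* $h[i]$ counts the votes for item $i$. The output is a set of $k$ items.

**Privacy Guarantee.** Histograms $h,h'$ are *neighbors* if $\|h-h'\|_\infty\le1$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if, for all neighbors $h,h'$ and every collection $\mathcal O$ of outputs,
$$\Pr[\mathcal A(h)\in\mathcal O]\le e^{\varepsilon}\Pr[\mathcal A(h')\in\mathcal O]+\delta. \tag{1}$$

**Utility Guarantee.** An output is $(\alpha,k)$-*accurate* if none of its items scores more than $\alpha$ below the $k$-th largest score.

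**Data Access.** Let $L_1$ list the items by decreasing score, with ties broken by an arbitrary fixed order on $[m]$. The $r$-th *sorted access* reveals the $r$-th item of $L_1$ and its score. A *random access* reveals the score of an item chosen by the algorithm. An item is *seen* once its score has been revealed. We write $\mathrm{cost}(\mathcal A,h)$ for the total number of accesses to $h$.

## 3 Preliminaries

### 3.1 One-shot Private Top-$k$ Algorithm

The one-shot mechanism $\mathcal M$ draws $Z_1,\dots,Z_m$ independently from a continuous distribution function $F$. It returns the $k$ items with the largest noisy scores $v[i]=h[i]+Z_i$. Ties among the noises, or among the noisy scores, have probability zero and are ignored.

Privacy and utility guarantees for $\mathcal M$ are known for Gumbel noise (Durfee & Rogers, 2019) and Laplace noise (Qiao et al., 2021). They pass to any algorithm with the same output distribution. Our proofs do not use them.

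### 3.2 Threshold Algorithm

Wu et al. evaluate $\mathcal M$ with the threshold algorithm of Fagin et al. (2003), as follows.

> **Algorithm 1: $\mathcal A_{\mathrm{PrivTA}}$** (Wu et al., 2023)
>
> Draw $Z_1,\dots,Z_m$, and let $L_2$ list the items by decreasing noise. For $r=1,2,\dots$:
>
> 1. Obtain the $r$-th item $i_r$ of $L_1$, and its score, by sorted access.
> 2. Obtain the score of the $r$-th item $j_r$ of $L_2$ by random access.
> 3. Set $\tau_r=h[i_r]+Z_{j_r}$. If at least $k$ seen items have $v[i]\ge\tau_r$, return the $k$ seen items with the largest $v[i]$.

An item still unseen after round $r$ comes after $i_r$ in $L_1$ and after $j_r$ in $L_2$, so its noisy score is below $\tau_r$. Hence the algorithm returns the same set as $\mathcal M$.

## 4 Sublinear Access and Time

We first bound the access cost of Algorithm 1. We then show how to avoid drawing all $m$ noises.

### 4.1 An Insertion Approach

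For two orderings of the same $m$ items, let the *depth* $T$ be the least $r$ such that their first $r$ entries have at least $k$ items in common.

**Lemma 4.1.** *If one ordering is fixed and the other is uniformly random, then $\mathbb E[T^2]\le k(m+1)$.*

*Proof.* Renaming the items by a uniformly random permutation does not change $T$. We may therefore take the two lists to be independent and uniform. Insert a new item $\star$ into each list, at independent uniform positions in $[m+1]$. The extended lists are independent uniform orderings of $m+1$ items.

Let $C_r$ be the set of items common to the first $r$ entries of the extended lists. Let $W$ be the largest set in the chain $\varnothing=C_0\subseteq C_1\subseteq\cdots$ that has at most $k$ elements. By symmetry, all $m+1$ items are equally likely to belong to $W$, so
$$\Pr[\star\in W]=\frac{\mathbb E|W|}{m+1}\le\frac{k}{m+1}.$$

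Given the original lists, both positions of $\star$ are at most $T$ with probability $T^2/(m+1)^2$. In that event, the first $T$ entries of each extended list are $\star$ and the first $T-1$ original entries. By the minimality of $T$, the set $C_T$ then consists of $\star$ and at most $k-1$ other items, so $\star\in C_T\subseteq W$. Therefore
$$\frac{\mathbb E[T^2]}{(m+1)^2}\le\Pr[\star\in W]\le\frac{k}{m+1}.\qquad\blacksquare$$

**Theorem 4.2 (Main Theorem).** *For every histogram $h$,*
$$\mathbb E[\mathrm{cost}(\mathcal A_{\mathrm{PrivTA}},h)]\le2\sqrt{k(m+1)}\in O(\sqrt{mk}).$$

*Proof.* Let $T$ be the depth of $L_1$ and $L_2$. Suppose round $T$ is reached. Every item $i$ common to the two prefixes has been seen, and satisfies $h[i]\ge h[i_T]$ and $Z_i\ge Z_{j_T}$, so $v[i]\ge\tau_T$. There are at least $k$ such items, so the algorithm stops. Its cost is thus at most $2T$.

The list $L_1$ is fixed, and $L_2$ is uniform because the noises are i.i.d. and continuous. Lemma 4.1 gives $\mathbb E[T]\le\sqrt{\mathbb E[T^2]}\le\sqrt{k(m+1)}$. $\blacksquare$

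This completes the proof of the main theorem. Inserting several items instead of one also yields an exponential tail bound; see Appendix A.1.

**Application.** With $k=1$ and Gumbel noise, $\mathcal M$ is the exponential mechanism of McSherry & Talwar (2007); see Durfee & Rogers (2019). Corollary 4.3 of Wu et al. therefore takes the following explicit form.

**Corollary 4.3.** *The exponential mechanism can be sampled with at most $2\sqrt{m+1}$ sorted and random accesses in expectation.*

### 4.2 An Online Sampling Approach

Algorithm 1 needs the noise of $i_r$ in round $r$, wherever that item lies in $L_2$. To supply it on demand, Wu et al. build a data structure that samples order statistics in arbitrary order (their Theorem 4.4). We bypass that data structure by scanning to depth $T$, as in Fagin (1999). The stopping rule then involves no noise values, so all out-of-order requests can wait until the end.

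> **Algorithm 2: Online variant**
>
> 1. Set $u=1$. For $r=1,2,\dots$, until $\{i_1,\dots,i_r\}$ and $\{j_1,\dots,j_r\}$ share at least $k$ items:
>    - Obtain $i_r$ and its score by sorted access.
>    - Choose $j_r$ uniformly from $[m]\setminus\{j_1,\dots,j_{r-1}\}$, and obtain its score by random access.
>    - Draw $V$ uniformly from $[0,1]$. Set $u\leftarrow uV^{1/(m-r+1)}$ and $U_{j_r}\leftarrow u$.
> 2. For each seen item $i$ with $U_i$ unset, draw $U_i$ uniformly from $[0,u]$.
> 3. Return the $k$ seen items with the largest $h[i]+F^{-1}(U_i)$.

We charge unit time for an access, a uniform sample, a real operation (including powers) and an evaluation of $F^{-1}$.

**Theorem 4.4.** *Algorithm 2 has the output distribution of $\mathcal M$. Its expected access cost is at most $2\sqrt{k(m+1)}$, and its expected running time is $O(\sqrt{mk})$.*

The proof is in Appendix A.2.

## 5 Lower Bounds

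Call an algorithm *$\beta$-admissible* if it outputs only seen items and, on every histogram, is $(n-1,k)$-accurate with probability at least $1-\beta$. Such an algorithm always makes at least $k$ accesses. Since $(n-2,k)$-accuracy implies $(n-1,k)$-accuracy, this class includes the algorithms in Theorems 5.1, 5.3 and 5.4 of Wu et al.

We use their three-level instances, with both set sizes left free. Let $a\ge0$ and $b\ge1$ be integers with $k\le a+b\le m$. Choose a uniformly random pair of disjoint sets $S_H,S_L\subseteq[m]$ of sizes $a$ and $b$. For $x\in\{0,\dots,n\}$, define
$$h_x[i]=\begin{cases}n,&i\in S_H,\\ x,&i\in S_L,\\ 0,&\text{otherwise.}\end{cases}$$
Each $h_x$ is uniformly distributed over a family of histograms. Probabilities and expectations below are over both the sets and the algorithm's coins.

The first lemma says that a private algorithm must often find $S_L$. The second says that finding it is slow.

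**Lemma 5.1.** *If $\mathcal A$ is $\beta$-admissible and $(\varepsilon,\delta)$-DP, then on $h_{n-1}$ it sees an item of $S_L$ with probability at least*
$$e^{-\varepsilon}\left(1-\beta-\delta-\Big(\frac a{a+b}\Big)^k\right).$$

*Proof.* The histogram $h_n$ depends only on $S=S_H\cup S_L$, and accuracy gives $\mathcal A(h_n)\subseteq S$ with probability at least $1-\beta$. Given $S$ and such an output, $S_H$ is still a uniform $a$-subset of $S$. It contains the output with probability $\binom ak/\binom{a+b}k\le(a/(a+b))^k$. Hence $\mathcal A(h_n)$ meets $S_L$ with probability at least $1-\beta-(a/(a+b))^k$.

For each fixed pair $(S_H,S_L)$, apply (1) to this event and the neighbors $h_n,h_{n-1}$. Averaging over the pair gives the claim, since every item output has been seen. $\blacksquare$

**Lemma 5.2.** *Let $q\ge0$ be an integer. Suppose either that $\mathcal A$ uses only random access, or that $x<n$ and $q\le a$. Then on $h_x$, it sees an item of $S_L$ within $q$ accesses with probability at most $qb/(m-a)$.*

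*Proof.* Fix $S_H$ and the coins. Let $Q$ be the set of items seen within $q$ accesses on $h_0$. This set does not depend on $S_L$, so by a union bound it meets $S_L$ with probability at most $qb/(m-a)$.

If $Q$ misses $S_L$, each of these accesses receives the same answer on $h_x$. For random accesses this is immediate. For sorted accesses, both lists begin with the $a$ items of $S_H$ in the same order. The two runs therefore agree for $q$ accesses, and neither sees $S_L$ in that time. $\blacksquare$

### 5.1 Random Access

**Theorem 5.3.** *Let $\mathcal A$ be $\beta$-admissible with $\beta\le0.1$, and use only random access. For suitable $a,b$, we have $\mathbb E[\mathrm{cost}(\mathcal A,h_n)]\ge m/6$.*

*Proof.* Take $a=k-1$ and $b=1$. The only accurate output is $S_H\cup S_L$, so $\mathcal A$ sees $S_L$ with probability at least $0.9$. By Lemma 5.2, it does so within $\lfloor(m-k+1)/2\rfloor$ accesses with probability at most $0.5$. Its expected cost $c$ therefore satisfies $c\ge0.4(m-k+1)/2$, that is, $5c\ge m-k+1$. Adding $c\ge k$ gives $6c>m$. $\blacksquare$

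### 5.2 Sorted Access

**Theorem 5.4.** *Let $\mathcal A$ be $\beta$-admissible and $(\varepsilon,\delta)$-DP with $\beta+\delta\le0.6$, and use only sorted access. For suitable $a,b$, we have $\mathbb E[\mathrm{cost}(\mathcal A,h_{n-1})]\ge e^{-\varepsilon}m/25$.*

*Proof.* Take $a=\lfloor m/5\rfloor$ and $b=m-a$. By Lemma 5.1, $\mathcal A$ sees an item of $S_L$ with probability at least $e^{-\varepsilon}/5$. Doing so takes at least $a+1>m/5$ sorted accesses. $\blacksquare$

### 5.3 Random and Sorted Access

**Theorem 5.5.** *Let $\mathcal A$ be $\beta$-admissible and $(\varepsilon,\delta)$-DP, with $\varepsilon\le1$ and $\beta+\delta\le0.05$. For suitable $a,b$, we have $\mathbb E[\mathrm{cost}(\mathcal A,h_{n-1})]\ge\sqrt{mk}/100$.*

The privacy hypothesis is implicit in the corresponding statement of Wu et al. and is used in their proof. Without it, $k$ sorted accesses suffice.

*Proof.* If $m<16k$, the cost on any input is at least $k>\sqrt{mk}/4$. Otherwise take $b=\lfloor\sqrt{m/k}/4\rfloor\ge1$ and $a=kb$, so that
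$$\sqrt{mk}/8\le a\le ab\le m/16.$$
Since $(k/(k+1))^k\le1/2$, Lemma 5.1 shows that $\mathcal A$ sees an item of $S_L$ with probability at least $0.45/e>0.16$. By Lemma 5.2, it does so within $a$ accesses with probability at most $ab/(m-a)\le1/15<0.07$. Its expected cost is therefore at least $0.09a\ge\sqrt{mk}/100$. $\blacksquare$

## 6 Related Work

*Access Cost of Top-$k$ Selection.* The closest work is Wu et al. (2023), to whom the problem, Algorithm 1 and all the asymptotic access bounds above are due. The reduction from access cost to the depth $T$ goes back to Fagin (1999), who proved that $T\in O(\sqrt{mk})$ with high probability for two independent lists. Fagin et al. (2003) observed that the threshold algorithm stops by this depth. The analyses of Fagin and of Wu et al. both rest on tail estimates for the intersection of two prefixes. Lemma 4.1 replaces that step.

*Lazy Gumbel Sampling.* For $k=1$ and Gumbel noise, Mussmann et al. (2017) gave a different sampler that examines $O(\sqrt m)$ scores in expectation. Haris (2024) simplified its analysis using the Gumbel moment generating function, and Haris et al. (2026) applied it to the exponential mechanism. These analyses compute with a particular noise distribution. The proof of Theorem 4.2 uses only the fact that the noise order is uniform, and treats all $k$ at once.

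*Backwards Analysis.* Adding one random element and then using symmetry is an established technique. We borrow it from backwards analysis (Seidel, 1993), as used in Chan's (1998) proof of the sampling lemma for minimum spanning trees and in the sampling lemma of Gärtner & Welzl (2001). Our step is to insert the element into two lists at once, which makes $T^2$ appear. We are not aware of an earlier analysis of the depth by this method.

*Online Sampling.* The ingredients of Algorithm 2 are classical: sequential generation of order statistics (Lurie & Hartley, 1972) and of random permutations (Brassard & Kannan, 1988). Wu et al. point out that sequential generation does not suffice for the threshold algorithm. Fagin's stopping rule removes that obstacle.

## 7 Conclusions and Future Directions

The $O(\sqrt{mk})$ access bound for private top-$k$ selection follows from one symmetry: a randomly inserted item is no more likely than any other to be among the first $k$ that appear in both lists. The matching lower bound needs one application of privacy and one union bound.

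The constants in Theorems 4.2 and 5.5 remain far apart. It would be interesting to determine the optimal constant and its dependence on the privacy and accuracy parameters.

## Appendix A: Further Proofs for Section 4

The main theorem does not depend on this appendix.

### A.1 A Tail Bound for Section 4.1

The following is the tail estimate of Wu et al. (their Lemmas B.1 and B.2), with $m+1$ in place of $m$.

**Lemma A.1.** *If $r>0$ and $\mu=r^2/(m+1)\ge k$, then*
$$\Pr[\mathrm{cost}(\mathcal A_{\mathrm{PrivTA}},h)\ge2r]\le(\mu/k)^k e^{k-\mu}.$$

*Proof.* Repeat the proof of Lemma 4.1 with $j\ge1$ new items, inserted one at a time. Let $W$ now be the largest set in the chain with at most $k+j-1$ elements.

Given the original lists, all new items precede the $T$-th original entry in both lists with probability
$$\prod_{s=0}^{j-1}\Big(\frac{T+s}{m+1+s}\Big)^2\ge\Big(\frac T{m+1}\Big)^{2j}.$$
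In that event, $C_{T+j-1}$ consists of the new items and at most $k-1$ others, so $W$ contains all the new items.

By symmetry, $W$ is a uniform subset of the $m+j$ items, given its size. It thus contains all the new items with probability at most
$$\binom{k+j-1}{j}\Big/\binom{m+j}{j}\le\frac{k(k+1)\cdots(k+j-1)}{(m+1)^j}.$$
Hence $X=T^2/(m+1)$ satisfies $\mathbb E[X^j]\le k(k+1)\cdots(k+j-1)$. Summing the exponential series gives $\mathbb E[e^{\lambda X}]\le(1-\lambda)^{-k}$ for $0\le\lambda<1$. A cost of at least $2r$ forces $X\ge\mu$, so Markov's inequality with $\lambda=1-k/\mu$ completes the proof. $\blacksquare$

### A.2 Proof for Section 4.2

*Proof of Theorem 4.4.* Consider $s$ independent uniform variables on $[0,u]$. Their maximum has distribution function $(y/u)^s$, so it is distributed as $uV^{1/s}$. Its index is uniform and independent of its value. Given the index and the value, the other variables are independent and uniform below that value.

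By induction, Step 1 reveals the largest of $m$ independent uniform variables $U_1,\dots,U_m$ on $[0,1]$, in decreasing order. The decision to stop depends only on $L_1$ and on what has been revealed. When the loop stops, the unrevealed variables are therefore independent and uniform on $[0,u]$.

Imagine drawing all of them in Step 2. Then the $Z_i=F^{-1}(U_i)$ are i.i.d. with distribution $F$, and the loop has stopped at the depth $T$ of $L_1$ and $L_2$. At least $k$ items lie in both prefixes. Compared with any unseen item, each of them has at least as large a score and a larger noise. So $\mathcal M$ selects no unseen item, and Step 3 returns its output.

The access cost is $2T$. Each round takes expected constant time: we generate the $j_r$ by a Fisher–Yates shuffle that stores only modified positions in a hash table, and we track the intersection of the prefixes with hash tables and a counter. Steps 2 and 3 take $O(T)$ time, using linear-time selection. Both bounds now follow from Lemma 4.1. $\blacksquare$
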